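# Lowest-rank Solutions of Lyapunov Equations Over Cones: Z-maps, Indefinite Right-hand Sides and a Sharp Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo, Tao and Xiu proved that trace minimization finds the unique lowest-rank solution of a feasible Lyapunov or Stein-type equation over a symmetric cone, provided the right-hand side lies in the cone. They asked whether this holds for all Z-transformations. We prove that it does, over every proper cone and also for smooth cone-convex Z-maps such as Riccati maps, and we give a formula for the minimal rank.

For the Lyapunov transformation over a symmetric cone we then remove the condition on the right-hand side. On every feasible instance, each trace minimizer has at most twice the minimal rank. Already for diagonal coefficients over the semidefinite cone, it is NP-hard to approximate the minimal rank within any fixed factor below two. In the same setting, the exact problem is complete for the existential theory of the reals even when the right-hand side has only one negative eigenvalue.

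**Index Terms**—Lyapunov Equation, Z-transformation, Lowest-rank Solution, Symmetric Cone, Approximation Threshold

## I. INTRODUCTION

Lyapunov equations describe Gramians, stationary covariances and stability certificates of linear systems. A singular Lyapunov equation can have many semidefinite solutions, and those of lowest rank have the shortest factorizations. Rank minimization is NP-hard in general, so the rank is usually replaced by the trace [15]. This paper studies how much that replacement can lose.

Mesbahi and Papavassilopoulos [12] showed that nothing is lost for a class of discrete Lyapunov inequalities, because the feasible set has a least element. Related results are known for cone-invariant inequalities [14] and for generalized Z-matrices over the orthant [10]. Tam and Schneider [19] described all solutions of $(\lambda I-S)x=b$ in a proper cone, when $S$ preserves the cone and $b$ lies in it. Least semidefinite solutions are also classical for Riccati equations [22].

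Given a proper cone $K$, a map $\Phi$ and a vector $b$, we consider

$$(P_0)\qquad \min\ \operatorname{rank}(x)\quad\text{s.t.}\quad \Phi(x)=b,\ x\in K,$$

and its trace relaxation

$$(P_1)\qquad \min\ \operatorname{tr}(x)\quad\text{s.t.}\quad \Phi(x)=b,\ x\in K.$$

The closest earlier work is by Luo, Tao and Xiu [11, Theorems 3.1 and 4.5]. They take $K$ symmetric, $b\in K$, and $\Phi$ either a Lyapunov transformation $L_a$ or a Stein-type transformation $\alpha I-S$ with $\alpha>0$ and $S(K)\subseteq K$. They prove that the two problems, when feasible, share a unique solution, and they bound its rank. They leave open the case of general Z-transformations [6], including $X\mapsto AX+XA^T$ with nonsymmetric $A$.

We improve their theorem in three ways.

1. **More maps and more cones** (Theorem 3.1). For $b\in K$, exactness and uniqueness hold on feasible instances for every proper cone and every convex Z-map, as defined in Section II. The minimal rank is that of $(\mu I+\Phi'(0))^{-1}b$ for large $\mu$. For linear maps the solution is found by linear algebra alone.

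2. **Arbitrary right-hand sides** (Theorem 4.1). Let $K$ be symmetric and $\Phi=L_a$, and let $b$ be any element for which $(P_0)$ is feasible, with optimal value $r^*$. Every solution $\hat x$ of $(P_1)$ satisfies
$$\operatorname{rank}(\hat x)\le r^*+\min\{r^*,\ \kappa(a)\nu(b)\}.$$
Here $\nu(b)$ counts the negative eigenvalues of $b$, and $\kappa(a)$ counts the numbers $\lambda>0$ such that both $\pm\lambda$ are eigenvalues of $a$.

3. **Matching hardness** (Theorems 4.5 and 4.7). For diagonal $a$ over the semidefinite cone, approximating $r^*$ within $2-\epsilon$ is NP-hard. Deciding whether $r^*\le r$ takes polynomial time when $\nu(b)=0$, but is $\exists\mathbb R$-complete when $\nu(b)=1$.

Hardness of rank-constrained semidefinite completion is known for general patterns [4] and for unknown diagonals [20]. Those results do not directly apply here. The equation $AX+XA=B$ with invertible diagonal $A$ fixes the diagonal of $X$ and leaves only disjoint off-diagonal blocks free. Like [20], our reductions use Schur complements, and one of them starts from graph coloring.

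Section II collects the tools. Section III treats $b\in K$, Section IV treats indefinite $b$, and Section V concludes.

## II. PRELIMINARIES

### A. Cones and Euclidean Jordan Algebras

Let $K$ be a proper cone (closed, convex, pointed and with interior) in a finite-dimensional real inner product space $V$, with dual cone $K^*$. We write $x\preceq y$ when $y-x\in K$. Order intervals are compact, and bounded increasing curves converge. The face generated by $x\in K$ is
$$F(x)=\{y\in K:\ y\preceq tx\text{ for some }t>0\}.$$
Every face $F$ equals $K\cap\operatorname{span}F$.

For a general proper cone we set $\operatorname{rank}(x)=\dim F(x)$ and $\operatorname{tr}(x)=\langle e,x\rangle$, with any fixed $e\in\operatorname{int}K^*$. For a symmetric cone we use the Jordan rank and trace. In both cases the rank depends only on $F(x)$ and increases strictly with it. Section III uses no other property of rank.

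Now let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$ with unit $e$ and the trace inner product. Put $L_a(x)=a\circ x$ and $P_a=2L_a^2-L_{a^2}$. For an idempotent $c$, possibly zero, put $\mathcal J(c,\gamma)=\{x:c\circ x=\gamma x\}$. The *support* of $x\in K$ is the sum of its spectral idempotents with positive eigenvalue. We use the following standard facts [5].

- $P_a$ is self-adjoint, $P_a(K)\subseteq K$, and $P_{P_ab}=P_aP_bP_a$.
- $P_c$ is the orthogonal projection onto $\mathcal J(c,1)$. For $w\in K$, we have $\langle c,w\rangle=0$ if and only if $w\in\mathcal J(c,0)$.
- If $x\in K$ has support $s$, then $F(x)=K\cap\mathcal J(s,1)$. The map $P_x$ has range $\mathcal J(s,1)$, is invertible there, and maps $F(x)$ onto itself.

We write $a=\sum_\lambda\lambda c_\lambda$ over the distinct eigenvalues of $a$, and set $c_\lambda=0$ for all other $\lambda$. On the Peirce space of the pair $(c_\lambda,c_\mu)$, the map $L_a$ is multiplication by $(\lambda+\mu)/2$.

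### B. Properties on Rank

**Lemma 2.1** ([17, Proposition 21]): For $x,y\in K$, the elements $P_{x^{1/2}}y$ and $P_{y^{1/2}}x$ have the same eigenvalues.

The cited statement concerns $\operatorname{int}K$ and extends to $K$ by continuity. Part (i) of the next lemma is also known; see [2].

**Lemma 2.2:** Let $x,y\in K$, and let $c,d$ be orthogonal idempotents.

- (i) $\operatorname{rank}(x+y)\le\operatorname{rank}(x)+\operatorname{rank}(y)$.
- (ii) $\operatorname{rank}(P_cx)\le\operatorname{rank}(x)$, with equality if and only if $F(x)\cap\mathcal J(c,0)=\{0\}$.
- (iii) $\operatorname{rank}(P_{c+d}x)\le\operatorname{rank}(P_cx)+\operatorname{rank}(P_dx)$.

*Proof:* (i) For $u\in\operatorname{int}K$, the polynomial $\det(u+sx)=\det(u)\det(e+sP_{u^{-1/2}}x)$ has degree $\operatorname{rank}(P_{x^{1/2}}u^{-1})\le\operatorname{rank}(x)$ in $s$, by Lemma 2.1. Hence $\det(e+sx+ty)$ has degree at most $\operatorname{rank}(x)$ in $s$ and at most $\operatorname{rank}(y)$ in $t$. Its restriction to $s=t$ has degree $\operatorname{rank}(x+y)$.

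(ii) By Lemma 2.1, $P_cx$ has the same rank as $z=P_{x^{1/2}}c\in F(x)$. This gives the inequality. It is strict exactly when $\langle z,u\rangle=0$ for some nonzero $u\in F(x)$. With $w=P_{x^{1/2}}u$, this says that $\langle c,w\rangle=0$ for some nonzero $w\in F(x)$.

(iii) Apply (i) to $P_{x^{1/2}}c+P_{x^{1/2}}d$ and use Lemma 2.1. ∎

### C. Z-maps

Here $K$ is again any proper cone.

**Definition 2.3:** A *Z-map* is a $C^1$ map $\Phi:\Omega\to V$ on an open set $\Omega\supseteq K$ such that $\Phi(0)=0$ and
$$x,u\in K,\quad w\in K^*,\quad \langle w,u\rangle=0\quad\Longrightarrow\quad\langle w,\Phi(x+u)-\Phi(x)\rangle\le0.\tag{2.1}$$
It is *convex* if $\Phi(\theta x+(1-\theta)y)\preceq\theta\Phi(x)+(1-\theta)\Phi(y)$ for all $x,y\in K$ and $\theta\in[0,1]$.

The linear Z-maps are the Z-transformations of [6]. They are convex, and they include $L_a$ and all Stein-type transformations. The next lemma is a form of Volkmann's comparison principle [21]. We prove it because (2.1) is assumed only on $K$.

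**Lemma 2.4:** Let $\Phi$ be a Z-map, $b\in V$ and $G=b-\Phi$. Let $x:[0,T]\to K$ and $y:[0,T]\to\Omega$ be $C^1$ curves with $x'\preceq G(x)$, $y'\succeq G(y)$ and $x(0)\preceq y(0)$. Then $x\preceq y$ on $[0,T]$.

*Proof:* Fix $p\in\operatorname{int}K$. The set $W=\{w\in K^*:\langle w,p\rangle=1\}$ is compact. So there is $M>0$ such that
$$|\langle w,G(y(t)+\tau p)-G(y(t))\rangle|<M\tau$$
for all $w\in W$, all $t\in[0,T]$ and all small $\tau>0$.

For small $\epsilon>0$, let $u(t)=y(t)+\epsilon e^{Mt}p-x(t)$. Then $u(0)\in\operatorname{int}K$. Suppose that $u$ first meets the boundary of $K$ at $t_0$, and choose $w\in W$ orthogonal to $u(t_0)$. Then $\langle w,u'(t_0)\rangle\le0$. But at $t_0$, (2.1) gives
$$\langle w,u'\rangle\ge\langle w,G(y)-G(x)\rangle+M\epsilon e^{Mt_0}>\langle w,G(x+u)-G(x)\rangle\ge0.$$
This contradiction shows that $u$ stays in $K$. Let $\epsilon\to0$. ∎

For a Z-transformation $L$, taking $b=0$ and $x\equiv0$ recovers the inclusion $e^{-tL}K\subseteq K$ for $t\ge0$ [18]. We call a face *$L$-invariant* if its span is. The following is a resolvent version of [19, Lemma 2.1].

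**Lemma 2.5:** Let $L$ be a Z-transformation and $b\in K$. Choose $\mu$ so that all eigenvalues of $\mu I+L$ have positive real part. Then $z=(\mu I+L)^{-1}b$ lies in $K$, and $F(z)$ is the smallest $L$-invariant face containing $b$.

*Proof:* We have $z=\int_0^\infty e^{-s(\mu I+L)}b\,ds\in K$ and
$$0\preceq e^{-tL}z=e^{\mu t}\int_t^\infty e^{-s(\mu I+L)}b\,ds\preceq e^{\mu t}z.$$
Thus $e^{-tL}$ maps $F(z)$ into itself for $t\ge0$, so $F(z)$ is $L$-invariant. It contains $b=(\mu I+L)z$. Conversely, if an $L$-invariant face contains $b$, its span is invariant under $(\mu I+L)^{-1}$, so the face contains $z$. ∎

## III. NONNEGATIVE CASE

In this section $K$ is any proper cone, $b\in K$, and $\Phi$ is a convex Z-map. Put $L=\Phi'(0)$. Differentiating (2.1) at $x=0$ shows that $L$ is a Z-transformation. Letting $\theta\to0$ in $\Phi(\theta x)/\theta\preceq\Phi(x)$ gives
$$Lx\preceq\Phi(x),\qquad x\in K.\tag{3.1}$$
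With $z=(\mu I+L)^{-1}b$ as in Lemma 2.5, define
$$\mathcal F=\{x\in K:\Phi(x)=b\},\qquad\hat{\mathcal F}=\{x\in K:\Phi(x)\succeq b\},\qquad\mathcal C=\{x\in F(z):\Phi(x)\preceq b\}.$$
The set $\mathcal C$ is convex.

**Theorem 3.1:** Let $\Phi$ be a convex Z-map on a proper cone $K$, and let $b\in K$. The following are equivalent:

- (a) $\mathcal F\ne\emptyset$;
- (b) $\hat{\mathcal F}\ne\emptyset$;
- (c) $\mathcal C$ is bounded.

When they hold, $(P_0)$, $(P_1)$ and the convex program $\max\{\operatorname{tr}(x):x\in\mathcal C\}$ have the same unique solution $x^*$. It is the least element of $\hat{\mathcal F}$ and the greatest element of $\mathcal C$. Moreover $F(x^*)=F(z)$, so
$$\operatorname{rank}(x^*)=\operatorname{rank}\big((\mu I+\Phi'(0))^{-1}b\big).\tag{3.2}$$

*Proof:* Let $G=b-\Phi$, and let $\xi$ solve $\xi'=G(\xi)$, $\xi(0)=0$.

*Step 1: the least element.* Since $G(0)=b\in K$, Lemma 2.4 gives $\xi\succeq0$. The curve $\ell(t)=\int_0^te^{-sL}b\,ds$ lies in $F(z)$, and $\ell'=b-L\ell\succeq G(\ell)$ by (3.1). Hence $0\preceq\xi\preceq\ell$. So $\xi$ exists for all $t\ge0$ and stays in $F(z)$.

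Comparing $\xi(t)$ with $\xi(t+s)$ shows that $\xi$ is increasing. Thus $G(\xi)=\xi'\succeq0$, and $\xi(t)\in\mathcal C$. Comparing with constant curves gives $\xi(t)\preceq y$ for every $y\in\hat{\mathcal F}$.

Under (b) or (c), the curve $\xi$ is therefore bounded and converges to some $x^*\in F(z)$. Its derivative converges to $G(x^*)$, which must be zero. So $x^*\in\mathcal F$, and $x^*$ is the least element of $\hat{\mathcal F}$. Thus (b) and (c) each imply (a). Clearly (a) implies (b). From now on we assume (a).

*Step 2: the face.* Let $0\preceq u\preceq x^*$. By Lemma 2.4, the solution of $y'=G(y)$ starting at $u$ stays between $0$ and $x^*$. Hence $G(u)\in\operatorname{span}F(x^*)$. Taking $u=0$ gives $b\in F(x^*)$. Replacing $u$ by $\epsilon u$ and differentiating at $\epsilon=0$ gives $Lu\in\operatorname{span}F(x^*)$. So $F(x^*)$ is $L$-invariant and contains $b$. By Lemma 2.5 and $x^*\in F(z)$, it equals $F(z)$.

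*Step 3: the greatest element.* Let $y\in\mathcal C$. By Step 2, $\theta y\preceq x^*$ for some $\theta\in(0,1)$. The curve $\zeta=\theta y+(1-\theta)\xi$ satisfies $\zeta(0)\preceq x^*$ and
$$\zeta'=(1-\theta)G(\xi)\preceq\theta G(y)+(1-\theta)G(\xi)\preceq G(\zeta).$$
Lemma 2.4 gives $\zeta(t)\preceq x^*$. In the limit, $\theta y+(1-\theta)x^*\preceq x^*$, that is, $y\preceq x^*$. Thus $x^*$ is the greatest element of $\mathcal C$, and (c) holds.

*Step 4: uniqueness.* The two statements about the trace follow from Steps 1 and 3. If $y\in\mathcal F$, then $y\succeq x^*$, so $F(y)\supseteq F(x^*)$. If these faces are equal, then $y\in\mathcal C$, and Step 3 gives $y=x^*$. Every other point of $\mathcal F$ therefore has larger rank. ∎

**Corollary 3.2:** Let $\Phi=L$ be a Z-transformation, $b\in K$, $N=\dim V$ and $\mathcal K=\operatorname{span}\{b,Lb,\dots,L^{N-1}b\}$. Then $\mathcal F\ne\emptyset$ if and only if $Lx=b$ has exactly one solution in $\mathcal K$ and this solution lies in $K$. In that case the solution is $x^*$.

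*Proof:* Sufficiency is clear. If $\mathcal F\ne\emptyset$, then
$$x^*=\int_0^\infty e^{-sL}b\,ds\in\mathcal K\subseteq\operatorname{span}F(x^*).$$
For $h\in\mathcal K\cap\ker L$ and small $\epsilon>0$, both $x^*\pm\epsilon h$ lie in $\mathcal F$. Since $x^*$ is least, $\pm h\in K$, so $h=0$. ∎

So $(P_0)$, including its feasibility, is solved exactly with $O(N^3)$ arithmetic operations and one membership test for $K$. Over the semidefinite cone with rational data, this takes polynomial time in the bit model.

**Remark 3.3:** For linear $L$, the least element can also be obtained from [19, Theorem 3.1], by rewriting $Lx=b$ as $x-\mu(\mu I+L)^{-1}x=z$ with $\mu>0$. Step 3 adapts Krasnosel'skii's scaling argument for concave operators [9]. A closely related class of nonlinear maps is studied in [3] in connection with Newton's method. Convexity cannot be dropped: on $K=\mathbb R_+$, the equation $3x-x^2=2$ has two solutions of rank one.

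**Example 3.4:** Assume $b\in K$ and $\mathcal F\ne\emptyset$.

(i) For $\Phi=L_a$ on a symmetric cone, the bounds $\operatorname{rank}(b)\le\operatorname{rank}(x^*)\le\operatorname{rank}(a_+)$ of [11] sharpen to
$$\operatorname{rank}(x^*)=\sum_\lambda\operatorname{rank}(P_{c_\lambda}b).$$
Indeed, $\mathcal J(c,1)$ is $L_a$-invariant exactly when $a$ has no component in $\mathcal J(c,\frac12)$. This means that $c=\sum_\lambda d_\lambda$ with idempotents $d_\lambda\in\mathcal J(c_\lambda,1)$. The corresponding face contains $b$ exactly when $\sum_\lambda\langle P_{c_\lambda}b,c_\lambda-d_\lambda\rangle=0$. The smallest admissible $d_\lambda$ is the support of $P_{c_\lambda}b$.

(ii) On $\mathbb S^n_+$, take real matrices $A,M_i$ and $R\succeq0$, and let
$$\Phi(X)=AX+XA^T-\sum_iM_iXM_i^T+XRX.$$
This map is convex. It satisfies (2.1) because orthogonal semidefinite matrices have zero product. By Lemma 2.5, the minimal rank is the dimension of the smallest subspace that contains the range of $b$ and is invariant under $A$ and every $M_i$. The case $M_i=R=0$ is the nonsymmetric Lyapunov equation asked about in [11].

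## IV. INDEFINITE CASE

We now take $K$ symmetric and $\Phi=L_a$, and allow any $b\in\mathcal J$. We write $r^*$ for the optimal value of $(P_0)$. Recall that $\nu(b)$ is the number of negative eigenvalues of $b$, with multiplicity, and that $\kappa(a)$ is the size of
$$\mathcal R=\{\lambda>0:\ c_\lambda\ne0,\ c_{-\lambda}\ne0\}.$$

### A. The Factor Two

**Theorem 4.1:** Let $a,b\in\mathcal J$, and suppose that $L_a(x)=b$ has a solution in $K$. Then every solution $\hat x$ of $(P_1)$ satisfies
$$\operatorname{rank}(\hat x)\le r^*+\min\{r^*,\ \kappa(a)\nu(b)\}.$$
If $\kappa(a)\nu(b)=0$, then $(P_0)$ and $(P_1)$ have the same unique solution.

*Proof:* Problem $(P_1)$ has a solution because its sublevel sets are compact. If $0\ne w\in F(\hat x)\cap\mathcal J(c_0,1)$, then $L_aw=0$, so $\hat x-\epsilon w$ is feasible for small $\epsilon>0$ and has smaller trace. Together with Lemma 2.2(ii), this gives
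$$F(\hat x)\cap\mathcal J(c_0,1)=\{0\},\qquad\operatorname{rank}(\hat x)=\operatorname{rank}(P_{e-c_0}\hat x).\tag{4.1}$$

Call $c=\sum_{\lambda\in\Lambda}c_\lambda$ *nonresonant* if $\lambda+\mu\ne0$ for all $\lambda,\mu\in\Lambda$. Then $L_a$ commutes with $P_c$ and is invertible on its range. Hence $P_cx$ is the same for all feasible $x$. By Lemma 2.2(ii), its rank $\rho(c)$ is at most $r^*$.

Both $c_+=\sum_{\lambda>0}c_\lambda$ and $c_-=\sum_{\lambda<0}c_\lambda$ are nonresonant. By (4.1) and Lemma 2.2(iii),
$$r^*\le\operatorname{rank}(\hat x)\le\rho(c_+)+\rho(c_-)\le2r^*.\tag{4.2}$$

The idempotent $e-c_0-\sum_{\lambda\in\mathcal R}c_{-\lambda}$ is also nonresonant, so in the same way
$$\operatorname{rank}(\hat x)\le r^*+\sum_{\lambda\in\mathcal R}\rho(c_{-\lambda}).$$
Write $b=b_+-b_-$ with $b_\pm\in K$ and $\operatorname{rank}(b_-)=\nu(b)$. For $\lambda>0$,
$$0\preceq\lambda P_{c_{-\lambda}}\hat x=-P_{c_{-\lambda}}b\preceq P_{c_{-\lambda}}b_-.$$
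Hence $\rho(c_{-\lambda})\le\nu(b)$. This proves the rank bound.

If $\nu(b)=0$, uniqueness follows from Theorem 3.1. Suppose that $\kappa(a)=0$. Then $\ker L_a=\mathcal J(c_0,1)$, so every feasible $x$ equals $\hat x+w$ with $w\in\mathcal J(c_0,1)$.

Let $s$ be the support of $\hat x$, and put $d=e-s$ and $g=P_{c_0}d$. If $u\in K\cap\mathcal J(c_0,1)$ and $\langle g,u\rangle=0$, then $\langle d,u\rangle=0$. Thus $u\in F(\hat x)$, and $u=0$ by (4.1). So $g$ has support $c_0$. Since $P_d\hat x=0$,
$$P_gw=P_{c_0}P_dP_{c_0}w=P_{c_0}P_dx\in K,$$
and therefore $w\in K$. Thus $\hat x$ is the least feasible point, and it is the only solution of $(P_1)$.

Finally, if $\operatorname{rank}(x)\le\operatorname{rank}(\hat x)$, then $F(x)=F(\hat x)$. As $0\preceq w\preceq x$, (4.1) gives $w=0$. ∎

**Remark 4.2:** The factor two also holds for $AX+XA^T=B$, $X\succeq0$, whenever the real matrix $A$ has no eigenvalue on the imaginary axis except possibly a semisimple zero. A similarity brings $A$ to the form $\operatorname{diag}(A_+,0,A_-)$, where $A_\pm$ have their spectra in the open right and left half-planes. The corresponding congruence preserves rank and order. The first and last diagonal blocks of $X$ are then determined by the equation, and (4.1) needs only that $\hat x$ is minimal in the order. So the proof of (4.2) is unchanged.

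**Example 4.3:** (i) The factor two is attained. For $a=b=\operatorname{diag}(1,-1)$ in $\mathbb S^2$, the feasible matrices are $\begin{pmatrix}1&t\\t&1\end{pmatrix}$ with $|t|\le1$. All of them minimize the trace, and both ranks one and two occur.

(ii) No constant factor holds for general Stein-type transformations. On $\mathbb R_+\times\mathbb R_+^m\times\mathbb R_+^m$, let
$$L(x_0,x,y)=\Big(0,\,0,\,-x-\frac{x_0}{2m}\mathbf 1\Big),\qquad b=(0,0,-\mathbf 1).$$
Then $I-L$ is a nonnegative matrix. The point $(2m,0,0)$ is feasible and has rank one, while the unique trace minimizer $(0,\mathbf 1,0)$ has rank $m$.

### B. Optimality of the Factor Two

For the rest of this section the constraints are
$$AX+XA=B,\qquad X\succeq0,\tag{4.3}$$
with $A$ diagonal and integral, and $B$ symmetric and rational. On feasible instances, the estimate $\rho(c_+)+\rho(c_-)$ in (4.2) is computed in polynomial time by Gaussian elimination. To show that no better factor is possible, we use the following result, where $\alpha(G)$ is the independence number.

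**Lemma 4.4** ([8], [13]): For every $\delta>0$ there is an integer $k\ge3$ such that it is NP-hard to distinguish $k$-colorable graphs $G$ on $n$ vertices from those with $\alpha(G)\le\delta n/k$.

For large $k$ this goes back to [8]. By [13, Theorem 1.1], one may take $k=3$.

**Theorem 4.5:** For every $\epsilon\in(0,1)$, given a feasible instance of (4.3) and an integer $r$, it is NP-hard to distinguish $r^*\le r$ from $r^*>(2-\epsilon)r$.

*Proof:* Fix a rational $\delta\in(0,\epsilon/5)$ and take $k$ from Lemma 4.4. Let $G$ have vertices $1,\dots,n$ and edge set $E$. Put
$$m=\lceil3n/\delta\rceil,\qquad\eta=\frac1{2n+8},\qquad r=2mn+5|E|.$$
Then $r\le2mn(1+\delta)$.

*Step 1: the instance.* We define symmetric block matrices $P$ and $Q$. Their blocks are indexed by the pairs $(v,s)$, with $1\le v\le n$ and $1\le s\le m$, and by the edges. A pair has size 2 in both matrices. An edge has size 1 in $P$ and size 4 in $Q$. Let $\Theta$ be the plane rotation by $\pi/2$, and let $e_1=(1,0)^T$. Up to symmetry, the nonzero blocks are as follows.

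- For $i=(v,s)$: $P_{ii}=Q_{ii}=I$.
- For $i=(v,s)$ and $j=(v,s+1)$: $P_{ij}=Q_{ij}=\eta I$.
- For $i=(v,1)$ and $j=(v,3)$: $P_{ij}=Q_{ij}=\eta\Theta$.
- For an edge $f=\{v,w\}$ with $v<w$:
$$P_{ff}=3-\frac8{k^2},\qquad P_{(v,1),f}=P_{(w,1),f}=\eta e_1,$$
$$Q_{ff}=\begin{pmatrix}I&I/2\\I/2&I\end{pmatrix},\qquad Q_{(v,1),f}=\eta\,(I\ \ 0),\qquad Q_{(w,1),f}=\eta\,(0\ \ I).$$

Every diagonal block is at least $I/2$. Every block row has at most $n+3$ other nonzero blocks, each of norm $\eta$. Hence $P,Q\succ0$.

Give the block indices distinct integer labels, each at least 2. Let $A_1$ and $A_2$ be the diagonal matrices carrying these labels, partitioned like $P$ and $Q$ respectively. Set
$$A=\operatorname{diag}(A_1,-A_2),\qquad X_0=\operatorname{diag}(P,Q^{-1}),\qquad B=AX_0+X_0A.$$
The matrix $X_0$ is feasible. The symmetric solutions of $AX+XA=B$ are exactly
$$X=\begin{pmatrix}P&T\\T^T&Q^{-1}\end{pmatrix},$$
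where $T$ is block diagonal with arbitrary blocks $T_{v,s}\in\mathbb R^{2\times2}$ and $T_f\in\mathbb R^{1\times4}$. With $Y=P-TQT^T$,
$$X\succeq0\iff Y\succeq0,\qquad\operatorname{rank}X=2mn+4|E|+\operatorname{rank}Y.\tag{4.4}$$

We record one computation. Let $f=\{v,w\}$ with $v<w$, and suppose that $T_{v,1}$ and $T_{w,1}$ are orthogonal. Put $u_v=T_{v,1}^Te_1$ and $u_w=T_{w,1}^Te_1$. The blocks $Y_{(v,1),f}$ and $Y_{(w,1),f}$ both vanish exactly when $T_f=(u_v^T\ \ u_w^T)$. In that case
$$Y_{ff}=\tfrac12\|u_v-u_w\|^2-8/k^2.\tag{4.5}$$

*Step 2: colorable graphs.* Let $\chi$ be a proper $k$-coloring. Take every $T_{v,s}$ to be the rotation by $2\pi\chi(v)/k$, and take $T_f=(u_v^T\ \ u_w^T)$. Rotations commute with $\Theta$, so all blocks of $Y$ vanish except possibly the scalars $Y_{ff}$. These are nonnegative by (4.5), since $2\sin(\pi/k)\ge4/k$. By (4.4), $r^*\le r$.

*Step 3: graphs with small independent sets.* Suppose that $\alpha(G)\le\delta n/k$, and let $Y\succeq0$. For a pair $i=(v,s)$ we have $Y_{ii}=I-T_iT_i^T$, so $T_i$ is a contraction. Put $N_i=\ker Y_{ii}$. If distinct pairs $i,j$ have $P_{ij}\ne0$, then
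$$Y_{ij}=\eta(O-T_iOT_j^T)\qquad\text{with }O\in\{I,\Theta,\Theta^T\}.$$
Such a block has two properties.

(A) $O^TN_i\subseteq N_j$. Indeed, let $y\in N_i$. Since $Y\succeq0$, we have $y^TY_{ij}=0$. So $O^Ty=T_jz$ with $z=O^TT_i^Ty$. Now $\|T_jz\|=\|y\|\ge\|z\|$ forces $T_j^TT_jz=z$, and therefore $T_jz\in N_j$.

(B) If $N_i=\{0\}$, then $Y_{ij}$ is invertible, because $\|T_iOT_j^T\|\le\|T_i\|<1$.

By (A), the spaces $N_{v,1},\dots,N_{v,m}$ coincide and are invariant under $\Theta^T$. So they all equal $\{0\}$ or they all equal $\mathbb R^2$. Let $S$ be the set of vertices of the second kind.

For $v\in S$, the matrix $T_{v,1}$ is orthogonal and the block row $(v,1)$ of $Y$ vanishes. By (4.5), adjacent $v,w\in S$ satisfy $\|u_v-u_w\|\ge4/k$. Cutting the unit circle into $2k$ arcs of length $\pi/k<4/k$ therefore splits $S$ into $2k$ independent sets. Hence $|S|\le2\delta n$.

For each $v\notin S$, take the block rows $(v,3),\dots,(v,m-1)$ and the block columns $(v,4),\dots,(v,m)$ of $Y$. This submatrix is block triangular, and its diagonal blocks are invertible by (B). The blocks joining pairs of different vertices are zero. Hence $\operatorname{rank}Y\ge2(m-3)(1-2\delta)n$. Since $m-3\ge(1-\delta)m$,
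$$\operatorname{rank}X\ge2mn(2-3\delta)\ge(2-5\delta)r>(2-\epsilon)r.\qquad∎$$

### C. One Negative Eigenvalue

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP.

**Lemma 4.6:** Given rational $Q_1,\dots,Q_d\in\mathbb S^m$ of spectral norm less than one, it is $\exists\mathbb R$-hard to decide whether
$$x^TQ_1x=\dots=x^TQ_dx=0\quad\text{for some }x\ne0.\tag{4.6}$$

*Proof:* By [16, Lemma 3.9], it is $\exists\mathbb R$-hard to decide whether a family of quadratic polynomials has a common zero in the unit ball. Homogenize with a variable $x_0$, add the equation $x_0^2=\|x\|^2+y^2$ with a new variable $y$, and rescale the forms. ∎

**Theorem 4.7:** Deciding whether (4.3) has a solution of rank at most $r$ is $\exists\mathbb R$-complete. It remains so for feasible instances in which $B$ has exactly one negative eigenvalue.

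The proof uses two classical ideas. Schur complements inherit displacement structure [7], and contractive analytic functions have semidefinite Pick matrices [1].

*Proof:* Membership follows by writing $X$ as the Gram matrix of vectors in $\mathbb R^r$. For hardness we start from (4.6), and put $n=2d+1$ and $a_j=j+1$ for $1\le j\le n$.

*Step 1: an indefinite form.* Let $\Gamma=(1/(a_j+a_k))_{j,k}\succ0$ and $\delta=1/(2\operatorname{tr}\Gamma\operatorname{tr}\Gamma^{-1})\le\frac12$. Give $\mathcal H=(\mathbb R^m)^{d+1}\times\mathbb R$ the inner product with matrix
$$J_+=\operatorname{diag}\Big((1-\delta^2)I,\ \tbinom d1(I+Q_1),\ \dots,\ \tbinom dd(I+Q_d),\ 1\Big).$$
On $\mathcal H\times\mathbb R$, let $[\cdot,\cdot]$ be the bilinear form with matrix $J=\operatorname{diag}(J_+,-1)$. For $x\in\mathbb R^m$ and $\xi\in\mathbb R$, define
$$h_{x,\xi}(z)=\big(x,\ zx,\ \dots,\ z^dx,\ \delta\xi,\ (1-z)^d\xi\big).$$
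Expanding gives
$$[h_{x,\xi}(z),h_{x,\xi}(-z)]=\big((1-z^2)^d-\delta^2\big)(\|x\|^2-\xi^2)+\sum_{l=1}^d\tbinom dl(-z^2)^l\,x^TQ_lx.\tag{4.7}$$
This polynomial vanishes identically if and only if $\|x\|^2=\xi^2$ and $x^TQ_lx=0$ for all $l$.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and put $g_{jl}=h_{e_l,0}(a_j)$ and $c_j=h_{0,1}(a_j)$. For each $j$, these $m+1$ vectors form a basis of
$$E_j=\{h_{x,\xi}(a_j):x\in\mathbb R^m,\ \xi\in\mathbb R\}.$$
Let $G$ and $C$ be the matrices with rows $g_{jl}$ and $c_j$. Let $D=\operatorname{diag}(a_j)$ and $\tilde D=D\otimes I_m$.

*Step 2: the instance.* Define $R$, $Z$ and $Y_0$ by
$$DR+RD=-CJC^T,\qquad\tilde DZ+ZD=GJC^T,\qquad\tilde DY_0+Y_0\tilde D=GJG^T.$$
Then $R=\Delta\Gamma\Delta-\delta^2\Gamma$ with $\Delta=\operatorname{diag}(j^d)$, so
$$R\succeq\big(1/\operatorname{tr}\Gamma^{-1}-\delta^2\operatorname{tr}\Gamma\big)I\succ0.$$
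Also $Y_0\succeq0$, because $GJG^T\succeq0$ and $\tilde D\succ0$. Set $\bar Z=\binom ZI$, $\bar G=\binom G0$, and
$$A=\operatorname{diag}(\tilde D,-D),\qquad X_0=\operatorname{diag}(Y_0,0)+\bar ZR^{-1}\bar Z^T,\qquad B=AX_0+X_0A.$$
These data are rational and computable in polynomial time, and $X_0$ is feasible.

We have $A\bar Z=-\bar ZD+\bar GJC^T$ and $DR^{-1}+R^{-1}D=-R^{-1}CJC^TR^{-1}$. Substituting gives
$$B=UJU^T,\qquad U=\bar G+\bar ZR^{-1}C.$$
So $B$ has at most one negative eigenvalue. Its last diagonal entry is $-2a_n(R^{-1})_{nn}<0$, so it has exactly one.

The symmetric solutions of $AX+XA=B$ are
$$X=X_0+\begin{pmatrix}0&T\\T^T&0\end{pmatrix},$$
where row $(j,l)$ of $T$ has an arbitrary entry $t_{jl}$ in column $j$ and zeros elsewhere. Let $Y$ be the Schur complement of the lower right block $R^{-1}$ of $X$. Then $X\succeq0$ if and only if $Y\succeq0$, and $\operatorname{rank}X=n+\operatorname{rank}Y$.

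For $W=(I,\ -Z-TR)$ we have $WX=(Y,\ 0)$ and $WU=G-TC=:\tilde G$. Multiplying the equation by $W$ and $W^T$ gives
$$\tilde DY+Y\tilde D=\tilde GJ\tilde G^T.\tag{4.8}$$
The rows of $\tilde G$ are $\tilde g_{jl}=g_{jl}-t_{jl}c_j$. For each $j$, they form a basis of $E_j$ together with $c_j$.

For $v\in\mathbb R^{nm}$, put
$$f_v(z)=\tilde G^T(zI-\tilde D)^{-1}v=\sum_j\frac{\sum_lv_{jl}\tilde g_{jl}}{z-a_j},\qquad\omega(z)=\prod_j(z-a_j).$$
The map $v\mapsto f_v$ is injective, and (4.8) gives
$$(Yv)_{jl}=-[\tilde g_{jl},f_v(-a_j)].\tag{4.9}$$

Take $r=nm+d$. It remains to show that (4.6) holds if and only if some $T$ gives $Y\succeq0$ and $\dim\ker Y\ge d+1$.

*Step 3: from a common zero to a low-rank solution.* Let $x$ satisfy (4.6) with $\|x\|=1$, and put $h=h_{x,1}$. Since $[c_j,h(-a_j)]=\delta^2-(1-a_j^2)^d\ne0$, we can choose the $t_{jl}$ so that
$$[\tilde g_{jl},h(-a_j)]=0\qquad\text{for all }j,l.\tag{4.10}$$

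Write $h(-z)=(1+z)^d(S(z),1)$. The function $S$ takes values in the complexification of $\mathcal H$, and is bounded and analytic in the right half-plane. By (4.7), it has norm one on the imaginary axis. Condition (4.10) says that $\tilde g_{jl}=(p_{jl},\langle p_{jl},S(a_j)\rangle)$ for some $p_{jl}\in\mathcal H$. In the Hardy spaces of the right half-plane, with reproducing kernels $1/(z+a)$ for $a>0$, equation (4.8) therefore reads
$$v^TYv=\Big\|\sum_{j,l}\frac{v_{jl}\,p_{jl}}{z+a_j}\Big\|^2-\Big\|\sum_{j,l}\frac{v_{jl}\langle p_{jl},S(a_j)\rangle}{z+a_j}\Big\|^2.$$
Multiplication by $S$ is an isometry from the scalar Hardy space into the vector-valued one. Its adjoint is a contraction, and it maps the first sum to the second. Hence $Y\succeq0$.

By (4.10), the vectors $\tilde g_{j1},\dots,\tilde g_{jm}$ span the hyperplane $\{y\in E_j:[y,h(-a_j)]=0\}$ of $E_j$. By (4.7), this hyperplane contains $h(a_j)$. Let $q$ be a real polynomial of degree at most $d$. Then $qh/\omega$ is strictly proper, and its residue at $a_j$ is a multiple of $h(a_j)$. So $qh/\omega=f_v$ for a unique $v$, and $Yv=0$ by (4.9) and (4.10). The map $q\mapsto v$ is linear and injective. Thus $\dim\ker Y\ge d+1$.

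*Step 4: from a low-rank solution to a common zero.* Suppose that $N=\ker Y$ has dimension at least $d+1$. By (4.8), the form $[\cdot,\cdot]$ vanishes on $\tilde G^TN$. Since it is positive definite on a hyperplane, $\dim\tilde G^TN\le1$. Equation (4.8) also shows that $\tilde Dv\in N$ whenever $v\in N$ and $\tilde G^Tv=0$.

Define $N_0=N$ and $N_{i+1}=\{v\in N_i:\tilde G^T\tilde D^iv=0\}$. By induction $\tilde D^iN_i\subseteq N$, so $\dim N_{i+1}\ge\dim N_i-1$. Hence there is a nonzero $v\in N_d$. For this $v$ we have $f_v(z)=O(z^{-d-1})$ at infinity. So $h=\omega f_v$ is a nonzero vector polynomial of degree at most $d$, and
$$h(a_j)\in\operatorname{span}\{\tilde g_{j1},\dots,\tilde g_{jm}\}\subseteq E_j.$$
By (4.9), the polynomial $[h(z),h(-z)]$ vanishes at all $2d+1$ points $a_j$. Its degree is at most $2d$, so it vanishes identically.

Write $h=(h_0,\dots,h_d,\varphi,\psi)$. Since $h(a_j)\in E_j$, the equalities
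$$h_l(z)=z^lh_0(z),\qquad\delta\psi(z)=(1-z)^d\varphi(z)$$
hold at every $a_j$. They have degree at most $2d$, so they hold identically. As $h_d$ and $\psi$ have degree at most $d$, both $h_0$ and $\varphi$ are constant. Thus $h=h_{x,\xi}$ with $(x,\xi)\ne0$. By (4.7), $\|x\|^2=\xi^2>0$, and $x$ satisfies (4.6). ∎

**Corollary 4.8:** Theorems 4.5 and 4.7 also hold for the discrete Lyapunov equation $X-HXH=B$, $X\succeq0$, with $H$ diagonal and rational.

*Proof:* In both constructions, $-1$ is not an eigenvalue of $A$. For $H=(I-A)(I+A)^{-1}$,
$$X-HXH=2(I+A)^{-1}(AX+XA)(I+A)^{-1}.$$
Replacing $B$ by $2(I+A)^{-1}B(I+A)^{-1}$ preserves the feasible set and the inertia of the right-hand side. ∎

## V. CONCLUDING REMARKS

We have extended the theorem of [11] and located its limits.

1. For $b\in K$, trace minimization finds the unique lowest-rank solution of every feasible equation given by a convex Z-map on a proper cone. The rank is given by (3.2).
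2. For $L_a$ on a symmetric cone and any feasible $b$, trace minimization loses at most a factor two. Over the semidefinite cone, no polynomial-time algorithm guarantees a smaller constant unless P = NP.
3. Over the semidefinite cone, one negative eigenvalue of $b$ takes the exact problem from polynomial time to $\exists\mathbb R$-completeness.

Two questions remain. The instances of Theorem 4.5 have many negative eigenvalues, so better factors may be possible when $\nu(b)$ is bounded. Also, Remark 4.2 does not cover nonsymmetric $A$ with general imaginary spectrum, and we do not know the approximation threshold there.
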